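\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{hypothesis}{Hypothesis $\mathrm H(\phi)$}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dice}{\textsc{Dice}}
\newcommand{\splice}{\textsc{Splice}}

\title{Sample-Optimal Learning of Gaussian Graphical Models Requires Nearly Exhaustive Search, Assuming Circular Ring-LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much computation does it take to recover a sparse Gaussian Graphical Model from the optimal number of samples? Misra, Vuffray and Lokhov showed that $O(d\log p/\kappa^2)$ samples determine any model with $p$ nodes, maximum degree $d$ and minimum normalized edge strength $\kappa$. Their algorithm is an exhaustive search that takes time $p^{O(d)}$, and they asked for the least time in which this sample complexity can be attained. We show that their exponent is nearly optimal, provided that the secret key of ring-based fully homomorphic encryption is hard to recover from its public bootstrapping key. Under a quantitative form of this assumption, for $(\log\log p)^6\le d\le(\log p)^{1/3}$ and $\kappa=1/18$, exact recovery from $O(d\log p)$ samples requires time $p^{\Omega(d/(\log\log p)^5)}$. In the same range, recovery in polynomial time requires $\Omega(d^2\log p/(\log\log p)^5)$ samples. Every edge of the hard models has constant strength, so the bounds apply to the reconstruction problem exactly as it was posed. The proof is a reduction, termed \splice, that draws the noise of the samples first and then computes, under encryption, a model in which this noise cancels.
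\end{abstract}

\section{Introduction}

A Gaussian Graphical Model (GGM) is a centered normal distribution on $\Real^p$ whose precision matrix $\Theta$ is read as a graph: nodes $i$ and $j$ are adjacent when $\Theta_{ij}\neq0$. Let $\G(p,d,\kappa)$ be the class of models with maximum degree at most $d$ in which
\begin{align}
\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\ \ge\ \kappa\qquad\text{for every edge }(i,j). \label{eq:kappa}
\end{align}
The reconstruction problem is to output the graph from $n$ independent samples.

Misra, Vuffray and Lokhov \cite{MVL} proved that $O(d\log p/\kappa^2)$ samples suffice, whatever the condition number of $\Theta$. For fixed $\kappa$ and $d\le\sqrt p$ this is within a factor $O(\log d)$ of the information-theoretic lower bound of \cite{WWR}. Their algorithm \dice\ runs in time $O(p^{2d+1})$. They left open the minimal computational complexity of a sample-optimal algorithm. They also asked whether the efficient estimators for discrete models, such as \cite{VMLC}, have a Gaussian counterpart.

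Later algorithms lower the cost only moderately, or only for special models. Kelner, Koehler, Meka and Moitra \cite{KKMM} reached the same sample complexity in time $O(p^{d+1})$. They gave polynomial-time algorithms for attractive and walk-summable models, and asked whether general models are hard. Recent results such as \cite{SWMM,TD} observe a Glauber trajectory in place of independent samples.

The closest evidence of hardness comes from sparse principal component analysis with a nearly singular negative spike. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} showed that low-degree polynomials fail on that problem. Under a conjecture on the power of such polynomials, they deduced that efficient learning of GGMs needs $d^{2-\epsilon}\log p$ samples. Buhai, Ding and Tiegel \cite{BDT} obtained a parallel result for regression, and the low-degree calculation of \cite{DKWB} predicts a running time with exponent of order $d^2/n$, up to logarithms. These arguments take the hardness of the spiked model as their starting point, and that model is already a GGM. The reduction of \cite{BB} from a variant of planted clique gives only a vanishing spike. Reductions to sparse regression from NP-hard problems \cite{Nat,ZWJ}, small-set expansion \cite{LMW} and lattices \cite{GVV} concern estimators with sparse output, and do not produce models in $\G(p,d,\kappa)$.

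There is a simple obstacle to any reduction. Given $p^{O(1)}$ samples, one finds the graph by inverting the empirical covariance matrix. A reduction that could generate samples at will would therefore solve its own instance. To see where this difficulty arises, consider the model
\begin{align}
x_j=\langle M_j,g\rangle+\eta_j\quad(j\in\J),\qquad x_o=\sum_{j\in B}x_j+\xi, \label{eq:example}
\end{align}
where $g$, $\eta_j$ and $\xi$ are independent Gaussians, the vectors $M_j$ are public, and $B$ is a small hidden set. A reduction that knows $\sum_{j\in B}M_j$ can compute most of $x_o$ without knowing $B$. It cannot compute $\sum_{j\in B}\eta_j$. It cannot ignore this term either, because \eqref{eq:kappa} forces each $\eta_j$ with $j\in B$ to be comparable to $\xi$.

Is the promise \eqref{eq:kappa} then enough to avoid exhaustive search? We show that it is not, unless a lattice problem underlying fully homomorphic encryption is much easier than it is believed to be. Our reduction is named \emph{Secret Planting in a Layered Inverse Covariance Ensemble} (\splice). It draws the $\eta_j$ for all $n$ samples first. It then computes $\sum_{j\in B}\eta_j$ under encryption, where $B$ encodes the secret key, and converts the ciphertexts into vectors $M_j$ that cancel this sum. The conversion needs a hint about the key, which \splice\ guesses. The hint grows with $n$, so the supply of samples is limited, as it has to be. The main step of the proof makes the hint much shorter than the key while $n$ is much larger than $d\log p$.

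The outcome is a trade-off between the running time $T$ and the sample size $n\ge d\log p$ of any learner:
\begin{align*}
\log_p T\ \gtrsim\ \frac{d^2\log p}{n\,(\log\log p)^5},
\end{align*}
valid when $d\le(\log p)^{1/3}$ and the right-hand side exceeds a large constant. At the sample size of \dice\ and for $d=(\log\log p)^{\omega(1)}$, the optimal time is thus $p^{d^{1-o(1)}}$. This answers the question of \cite{MVL}, conditionally and up to lower-order factors in the exponent. At polynomial time, the same inequality gives by reduction the nearly quadratic sample barrier that \cite{KKMR} predicts. We know of no earlier reduction from a cryptographic problem to reconstruction in $\G(p,d,\kappa)$.

Section~\ref{sec:splice} describes the key recovery problem and \splice. Section~\ref{sec:tradeoff} states the lower bounds. The proofs are in Section~\ref{sec:proof}, apart from two lemmas that are proved in Appendix~\ref{sec:lemmas}. Section~\ref{sec:conclusions} lists what remains open.

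\section{SPLICE: Recovering a secret key by learning a Gaussian Graphical Model}\label{sec:splice}

A \emph{$(p,d,n)$-learner} takes $n$ samples from any model in $\G(p,d,1/18)$ and outputs its graph with probability at least $2/3$. We measure time by the size of a randomized Boolean circuit. A learner of time $T$ reads at most $T$ binary digits of its samples, and the Gaussian computations below can be done to that precision with polynomial overhead and negligible error. We therefore describe them in exact arithmetic. Logarithms are natural unless a base is shown.

\subsection{The key recovery problem}

Fix a constant $K\ge18$. Let $N$ be a power of two and let $q$ be an odd integer with $N^{18}\le q\le N^K$. Put $R=\Z[X]/(X^N+1)$, $R_q=R/qR$ and $w=\lceil\log_2q\rceil$. Norms of ring elements are norms of their coefficient vectors.

The secret key is an element $s\in R_q$. Let $\epsilon_1,\dots,\epsilon_{Nw}$ be the binary digits of its coefficients. An \emph{encryption} of $\mu\in R_q$ is a Ring-LWE sample \cite{LPR}
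\begin{align*}
(a,\ as+\mu+e)\in R_q^2,
\end{align*}
where $a$ is fresh and uniform and $e\in R$ is noise with $\|e\|_\infty\le N$. The \emph{public key} consists of
\begin{itemize}
\item $N^2$ encryptions of $0$;
\item an encryption $E_{ij}$ of $2^j\epsilon_i$ and an encryption $E'_{ij}$ of $2^j\epsilon_i s$, for all $i\le Nw$ and $0\le j<w$.
\end{itemize}
The second item is the ring version of the encryption of \cite{GSW}, applied to the bits of its own key. Publishing such a circular \emph{bootstrapping key} is the usual route to fully homomorphic encryption \cite{Gentry,DM,CGGI}; see \cite{MV} for a survey of the assumptions involved. The problem is to find $s$ from the public key.

\subsection{Local views of the key}

Let $b,D\ge2$ be powers of two, and put $k=bD$ and $\nu=N/b$. We assume throughout that
\begin{align}
k^2\le N,\qquad k^3\le n\le \frac{D^2N}{6},\qquad p\ge q^{2\nu},\qquad d\ge k+2. \label{eq:params}
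\end{align}
Let $S=\Z[Y]/(Y^\nu+1)$ and $S_q=S/qS$. Then $R=S[X]/(X^b-Y)$, and we identify elements of $R_q$ with polynomials over $S_q$ of degree less than $b$.

The monomial $\omega=Y^{2\nu/k}$ satisfies $\omega^{k/2}=-1$. Since $k$ is a power of two and $q$ is odd, evaluation at $1,\omega,\dots,\omega^{k-1}$ is a linear bijection from the polynomials of degree less than $k$ onto $S_q^k$. This is the transform of Nussbaumer \cite{Nus}. We define the \emph{views} of the key, and the sets of candidate and true views, by
\begin{align*}
h_z=s(\omega^z)\quad(z\in\Z_k),\qquad \J=\Z_k\times S_q,\qquad B=\{(z,h_z):z\in\Z_k\}.
\end{align*}
The set $\J$ has $kq^\nu\le p$ elements, and $B$ determines $s$. The model will have a node for each element of $\J$, and $B$ will be the neighborhood of a target node $o$.

Let $\ell$ be the least multiple of $k/2$ for which $m:=k^2\ell$ is at least $2n+1$. By \eqref{eq:params},
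\begin{align}
m\le3n\le N^2,\qquad Dk\le\nu,\qquad 2b\ell\le\nu,\qquad 2b^2\ell\le 6n/D^2. \label{eq:sizes}
\end{align}
Finally, set $L_0=6\log_2N$ and $\tau=4^{-L_0}=N^{-12}$.

\subsection{Phase 1: Drawing the noise}

Draw an $n\times m$ matrix $G$ of standard Gaussians, and let $G^+=G^T(GG^T)^{-1}$. For each $j\in\J$ draw standard Gaussian vectors $\xi_{j,0},\dots,\xi_{j,L_0-1}\in\Real^n$ and put
\begin{align}
\eta_j=\sum_{i<L_0}4^{-i}\xi_{j,i},\qquad t_j=\mathrm{round}\big(\tau^{-1}G^+\eta_j\big)\in\Z^m. \label{eq:t}
\end{align}
Draw $u$ uniformly from the box $\mathcal U=\{-N^{15},\dots,N^{15}\}^m$. The vector
\begin{align}
\mu=u-\sum_{j\in B}t_j \label{eq:mu}
\end{align}
is unknown to the reduction. However, $\tau G\mu+\sum_{j\in B}\eta_j$ is very close to the known vector $\tau Gu$.

\subsection{Phase 2: Cancelling the noise under encryption}

This phase computes integer vectors $M_j\in(-q,q)^m$, one for each $j\in\J$, with two properties.
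\begin{itemize}
\item The sum $\sum_{j\in B}M_j$ is close to $\mu$ over the integers, and not only modulo $q$.
\item The law of $M=(M_j)$ depends on Phase 1 essentially only through $\mu$. As $u$ masks the $t_j$ in \eqref{eq:mu}, the model is then nearly independent of the noise it was built to cancel.
\end{itemize}
The procedure is given in Proposition~\ref{prop:dictionary}. The public key yields encryptions of $\mu$, and the idea is to decrypt them locally. Each coordinate of $\mu$ can be decrypted from a single view together with some advice, and the advice is $D$ times shorter than $\mu$. We encrypt the advice in turn and decrypt it from a second view. The hint that remains is about $D^2$ times shorter than $\mu$. Once it is guessed, every coordinate of $\mu$ is approximately a difference of just two table entries modulo $q$. A small difference of two randomly shifted residues rarely wraps around, so the relation also holds over the integers.

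\subsection{Phase 3: Building the model}\label{sec:network}

The first equation of \eqref{eq:example} has large degree, so we compute it by a layered network with three parts.
\begin{itemize}
\item \emph{Copying trees.} Each of $m$ input nodes is the root of a complete binary tree in which every other node copies its parent. The number of leaves is the least power of two that is at least $|\J|mq$.
\item \emph{Adding trees.} Each $j\in\J$ has a complete binary tree that adds up its leaves. The number of leaves is the least power of two that is at least $mq$. For each $i$, exactly $|M_{j,i}|$ of these leaves copy a leaf of the $i$th copying tree, with the sign of $M_{j,i}$. No leaf is copied twice, and the remaining leaves have no parent.
\item \emph{Tails.} The root of the adding tree of $j$ feeds a path of $L_0$ copying nodes. The last of them is the output node $j$.
\end{itemize}
Number the layers backwards, from $0$ at the outputs to $L$ at the inputs. The inputs are independent $\mathcal N(0,\tau^2)$ variables. A node in layer $i<L$ equals the signed sum of its parents plus independent $\mathcal N(0,16^{-i})$ noise. We add the target node
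\begin{align}
x_o=\sum_{j\in B}x_j+\xi,\qquad \xi\sim\mathcal N(0,1), \label{eq:target}
\end{align}
and pad with isolated standard Gaussian nodes up to a total of $p$. Call this model $P_{M,B}$.

\subsection{Formal description of the algorithm and main result}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} \splice(public key, learner)
\begin{enumerate}
\item \emph{Phase 1.} Draw $G$, $(\xi_{j,i})$ and $u$, and compute the vectors $t_j$ in \eqref{eq:t}.
\item \emph{Phase 2.} Apply Proposition~\ref{prop:dictionary} to $\psi_{(z,h)}=\mathbf 1_{\{z=0\}}\,u-t_{(z,h)}$, with a uniformly random guess for the hint, and obtain $M$.
\item \emph{Phase 3.} Evaluate the network of $M$ on $n$ samples. Use the rows of $\tau G$ as inputs, the vectors $4^{-i}\xi_{j,i}$ as noise on the tails, and fresh noise elsewhere. Give the target the values $\tau Gu+\xi$, where $\xi\sim\mathcal N(0,I_n)$.
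\item Run the learner. If the neighbors of $o$ have the form $\{(z,\hat h_z):z\in\Z_k\}$, return the polynomial that takes the values $\hat h_z$ at the points $\omega^z$.
\end{enumerate}
\end{minipage}}
\end{center}

The guarantee for \splice\ uses no unproved assumption.

\begin{theorem}[Key recovery from graph recovery]\label{thm:main}
Let $N$ be large enough in terms of $K$, and assume \eqref{eq:params}. Given a $(p,d,n)$-learner of time $T$, \splice\ runs in time $(Tp)^{O(1)}$. For every secret key $s$, it outputs $s$ with probability at least
\begin{align*}
\tfrac12\,q^{-6n/D^2}.
\end{align*}
\end{theorem}

The reduction knows the network. The theorem therefore also holds for learners that are told the exact joint law of all nodes other than $o$, and only have to find the neighbors of $o$.

\section{A trade-off between running time and sample complexity}\label{sec:tradeoff}

Let $\phi\ge1$ be a non-decreasing function.

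\begin{hypothesis}
For some $K$, some choice of the modulus $q$, and some distributions of the key and the noise, the following holds for all large powers of two $N$. No randomized circuit of size $2^{N/\phi(N)}$ finds $s$ from the public key with probability at least $2^{-N/\phi(N)}$.
\end{hypothesis}

A natural choice of noise is a rounded Gaussian of standard deviation $\sqrt N$, truncated at $N$. The fastest attacks that we know of then take time $2^{\Theta(N)}$ for uniform keys and $2^{\Theta(N/\log\log N)}$ for binary keys \cite{KF}. None of them gains from the circular encryptions. Thus $\mathrm H(\log)$ leaves a margin below the current state of cryptanalysis.

\begin{theorem}[Time--sample trade-off]\label{thm:tradeoff}
Assume $\mathrm H(\phi)$. There is a constant $c>0$ such that the following holds for all large $p$, all $d\le(\log p)^{1/3}$ and all $n\ge d\log p$. If
\begin{align*}
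\chi:=\frac{d^2\log p}{n\;\phi(d\log p)^2\,(\log\log p)^3}\ \ge\ \frac1c,
\end{align*}
then every $(p,d,n)$-learner takes time at least $p^{c\chi}$.
\end{theorem}

A learner can ignore extra samples, so the next statement is immediate.

\begin{corollary}\label{cor}
Assume $\mathrm H(\log)$, fix $C\geq 1$, and let $(\log\log p)^6\le d\le(\log p)^{1/3}$.
\begin{itemize}
\item[(a)] A learner that uses at most $Cd\log p$ samples takes time $p^{\Omega(d/(\log\log p)^5)}$.
\item[(b)] A learner that runs in time $p^C$ uses $\Omega\big(d^2\log p/(\log\log p)^5\big)$ samples.
\end{itemize}
\end{corollary}

When $d$ is a fixed power of $\log p$, part (a) reads $p^{\Omega(d/\log^5d)}$, against $O(p^{2d+1})$ for \dice. Taking $d=\lceil(\log\log p)^6\rceil$ rules out sample-optimal algorithms of time $2^{d^{O(1)}}p^{O(1)}$.

Weaker hypotheses also suffice. Take $d=\lfloor(\log p)^{1/3}\rfloor$ and $n=O(d\log p)$. Hardness $2^{N^{1-o(1)}}$ then still gives time $p^{d^{1-o(1)}}$. Hardness $2^{N^{0.9}}$ gives $\chi\ge(\log p)^{1/15-o(1)}$, which excludes polynomial time.

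\section{Proof of main results}\label{sec:proof}

Throughout, $N$ is large enough in terms of $K$, and distances between distributions are total variation distances.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on two propositions, which correspond to Phases 2 and 3. Consider the sum of a uniformly random subset of the first components of the $N^2$ public encryptions of $0$. Let $\Delta$ be the distance of its law from the uniform law on $R_q$. This number depends only on the public key. Subset sums form a universal hash family, so the leftover hash lemma \cite{HILL} gives
\begin{align}
\Ex\,\Delta\le\tfrac12\sqrt{q^N/2^{N^2}}\le2^{-N}. \label{eq:lhl}
\end{align}

\begin{proposition}[Cancellation over the integers]\label{prop:dictionary}
There is a randomized two-stage procedure of time $p^{O(1)}$ with the following properties. The first stage receives the public key and vectors $\psi_j\in\Z^m$, $j\in\J$, reduced modulo $q$. Together with $s$, its run determines a hint in $\Z_q^{2b^2\ell}$. The second stage receives a guess for the hint and outputs integer vectors $M_j\in(-q,q)^m$. Put $\mu=\sum_{j\in B}\psi_j$. If the second stage is given the true hint, then:
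\begin{itemize}
\item[(a)] $\big\|\sum_{j\in B}M_j-\mu\big\|_\infty\le N^8$ with probability at least $1-(\|\mu\|_1+mN^8)/q$;
\item[(b)] the law of $M$ is within distance $N\Delta+1/N$ of a law $\mathcal L(s,\mu)$ that depends only on $s$ and $\mu$.
\end{itemize}
\end{proposition}

\begin{proposition}[Validity of the model]\label{prop:network}
For all integer vectors $M_j\in(-q,q)^m$, the model $P_{M,B}$ belongs to $\G(p,k+2,1/18)$, and the neighborhood of $o$ is $B$. The $n$ values of an output node $j$ computed in Phase 3 are
\begin{align}
\x_j=\tau GM_j+\eta_j+\eta'_j, \label{eq:output}
\end{align}
where each coordinate of $\eta'_j$ has second moment at most $4\tau^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on the running time follows from the description and Proposition~\ref{prop:dictionary}. The guess is independent of the hint. By \eqref{eq:sizes} it is correct with probability at least $q^{-6n/D^2}$, and conditioning on this event does not change the law of the first stage. It therefore suffices to show that \splice\ succeeds with probability at least $1/2$ when it is handed the true hint. We modify this experiment three times. Each modification changes the law of the learner's input by $O(1/N)$.

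We first bound $t=\sum_{j\in B}t_j$. The vector $\sum_{j\in B}\eta_j$ is independent of $G$, and its coordinates are independent and centered with a common variance of at most $2k$. The mean of the inverse Wishart distribution gives $\Ex\,\mathrm{tr}(GG^T)^{-1}=n/(m-n-1)\le1$. Hence
\begin{align}
\Ex\|t\|_1\le\sqrt m\,\tau^{-1}\sqrt{2k}+mk/2\le N^{14}. \label{eq:tbound}
\end{align}

\paragraph{Step 1: Use the true target.}
Replace the target values $\tau Gu+\xi$ by $\sum_{j\in B}\x_j+\xi$. Since $GG^+=I$, we have $\eta_j=\tau G(t_j+\delta_j)$ with $\|\delta_j\|_\infty\le1/2$. Write $\sum_{j\in B}M_j=\mu+e$. By \eqref{eq:mu} and \eqref{eq:output},
\begin{align}
\sum_{j\in B}\x_j-\tau Gu=\tau G\Big(e+\sum_{j\in B}\delta_j\Big)+\sum_{j\in B}\eta'_j. \label{eq:shift}
\end{align}
By Proposition~\ref{prop:dictionary}(a) and \eqref{eq:tbound}, we have $\|e\|_\infty\le N^8$ except with probability
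\begin{align*}
(N^{17}+N^{14}+N^{10})/q\le2/N.
\end{align*}
On that event the first term of \eqref{eq:shift} has Euclidean norm at most $2\tau\|G\|_F\sqrt m\,N^8$, a quantity of mean at most $2/N$. The norm of the second term has mean at most $2k\tau\sqrt n\le1/N$. The distance between $\mathcal N(y,I)$ and $\mathcal N(y',I)$ is at most $\|y-y'\|_2$, and $\xi$ is independent of everything else. This step therefore costs at most $5/N$.

\paragraph{Step 2: Use the ideal law of $M$.}
Draw $M$ from $\mathcal L(s,\mu)$. By Proposition~\ref{prop:dictionary}(b) and \eqref{eq:lhl}, this costs at most $2/N$.

\paragraph{Step 3: Decouple $\mu$ from the noise.}
The vector $u$ now enters the experiment only through $\mu=u-t$. Replace $\mu$ by an independent uniform element of $\mathcal U$. Given the Gaussian variables of Phase 1, the distance between the two laws of $\mu$ is at most $\|t\|_1/N^{15}$. By \eqref{eq:tbound}, this costs at most $1/N$.

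\medskip
In the final experiment $M$ is independent of $G$ and of all noise variables. Given $M$, the learner thus receives $n$ independent samples from $P_{M,B}$. By Proposition~\ref{prop:network} it finds $B$ with probability at least $2/3$, and interpolation then returns $s$. The original experiment succeeds with probability at least $2/3-8/N\ge1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dictionary}}

Call a vector over $\Z_q$ \emph{tabulated} if we hold vectors $\psi_j$, $j\in\J$, whose sum over $j\in B$ equals it. The image of a tabulated vector under a known affine map is tabulated. The key $s$ is tabulated, because it is a known linear function of its views.

We use two lemmas. The first combines standard tools: homomorphic evaluation of branching programs \cite{BV,CGGI} and rerandomization by noise flooding \cite{Gentry}.

\begin{lemma}[Encrypted lookup]\label{lem:lookup}
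From the public key and a tabulated $\mu\in R_q$, one can compute in time $p^{O(1)}$ a random pair $(a,\,as+\mu+e)$ with $\|e\|_\infty\le2N^7$. Its law is within distance $\Delta+N^{-2}$ of the \emph{ideal} law, under which $a$ is uniform in $R_q$ and $e$ is independently uniform in $\{-N^7,\dots,N^7\}^N$.
\end{lemma}

The second lemma is the main technical step. It sends a separate message to each of the $k$ views. All $k$ messages are obscured by one mask, which is only as long as $b$ of them.

\begin{lemma}[Local decryption with a short mask]\label{lem:delivery}
Let $\lambda\le\nu$ be a positive multiple of $k/2$. There are fixed linear maps $\Gamma_z:\Z_q^{b\lambda}\to\Z_q^\lambda$ with the following property. Given tabulated vectors $\mu_z\in\Z_q^\lambda$, $z\in\Z_k$, one can compute functions $A_z:S_q\to\Z_q^\lambda$ and a linear map $\Pi:R_q\to\Z_q^{b\lambda}$ such that the \emph{mask} $v=\Pi(s)$ satisfies
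\begin{align}
A_z(h_z)=\mu_z+e_z+\Gamma_z(v),\qquad\|e_z\|_\infty\le N^8,\qquad\text{for all }z\in\Z_k. \label{eq:delivery}
\end{align}
The computation takes time $p^{O(1)}$. It applies Lemma~\ref{lem:lookup} to $D$ fixed linear functions of $(\mu_z)$, and $A_z$ and $\Pi$ depend only on the $D$ pairs returned.
\end{lemma}

Short decryption hints for long ciphertexts appear in \cite{BDGM}. The final step below, from residues to integers, is the lifting argument of Boyle, Kohl and Scholl \cite{BKS}.

\begin{proof}[Proof of Proposition~\ref{prop:dictionary}]
Arrange the $m=k^2\ell$ coordinates in a $k\times k$ array of cells of length $\ell$. Write $\mu_{z,r}$ for the cell of $\mu$ in row $z$ and column $r$.

\paragraph{First stage.}
Apply Lemma~\ref{lem:delivery} with $\lambda=\ell$ to each column $r$. This gives
\begin{align}
A_{z,r}(h_z)=\mu_{z,r}+e_{z,r}+\Gamma_z(v_r),\qquad v_r\in\Z_q^{b\ell}. \label{eq:level1}
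\end{align}
Each $v_r$ is a known linear function of $s$, so it is tabulated. Apply the lemma once more with $\lambda=2b\ell$, which \eqref{eq:sizes} permits, sending the message $(v_r,N^9v_r)$ to view $r$. This gives
\begin{align}
A'_r(h_r)=(v_r,\,N^9v_r)+e'_r+\Gamma'_r(v'),\qquad v'\in\Z_q^{2b^2\ell}. \label{eq:level2}
\end{align}
The hint is $v'$.

\paragraph{Second stage.}
For $y,y'\in\Z_q$, let $\theta\in(-q/2,q/2)$ represent $N^9y-y'$, and define $\mathrm{Dec}(y,y')=y-\mathrm{round}(\theta/N^9)$. Suppose that $y=v+e$ and $y'=N^9v+e'$ with $|e|,|e'|\le N^8$. Then $\theta=N^9e-e'$, because $q\ge N^{18}$, and hence $\mathrm{Dec}(y,y')=v$.

Given a guess $\hat v$, define for all $r\in\Z_k$ and $h\in S_q$
\begin{align*}
V_r(h)=\mathrm{Dec}\big(A'_r(h)-\Gamma'_r(\hat v)\big),
\end{align*}
where $\mathrm{Dec}$ acts on corresponding coordinates of the two halves. If $\hat v=v'$, then $V_r(h_r)=v_r$ by \eqref{eq:level2}.

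Draw $\Omega\in\Z_q^m$ uniformly, and let $[\,\cdot\,]$ denote representatives in $\{0,\dots,q-1\}$. The vector $M_{(i,h)}$ has in cell $(z,r)$ the entry
\begin{align*}
\mathbf 1_{\{i=z\}}\big[A_{z,r}(h)+\Omega_{z,r}\big]-\mathbf 1_{\{i=r\}}\big[\Gamma_z(V_r(h))+\Omega_{z,r}\big].
\end{align*}
All its coordinates lie in $(-q,q)$.

\paragraph{Part (a).}
Let $\hat v=v'$. By \eqref{eq:level1}, cell $(z,r)$ of $\sum_{j\in B}M_j$ equals
\begin{align*}
[\,y+\mu_{z,r}+e_{z,r}\,]-[\,y\,],\qquad\text{where } y=\Gamma_z(v_r)+\Omega_{z,r}.
\end{align*}
Given the first stage, $y$ is uniform. For an integer $a$ and a uniform $y\in\Z_q$, we have $[y+a]-[y]=a$ except with probability at most $|a|/q$. A union bound over the $m$ coordinates proves (a).

\paragraph{Part (b).}
The first stage calls Lemma~\ref{lem:lookup} exactly $(k+1)D\le N$ times. Replace the calls, one at a time, by draws from the ideal law. This changes the law of the run by at most $N\Delta+1/N$. An ideal call depends only on $s$ and on the \emph{value} being encrypted, and not on its table. For \eqref{eq:level1} these values are fixed functions of $\mu$. For \eqref{eq:level2} they are functions of $s$ and of the earlier pairs. Finally, $v'$ and $M$ are functions of $s$, the pairs and $\Omega$. The resulting law of $M$ therefore depends only on $s$ and $\mu$.
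\end{proof}

\subsection{Proof of Proposition~\ref{prop:network}}

\begin{proof}
Before padding, the model has at most $10m^2q|\J|\le q^{\nu+2}\le p$ nodes. Let $\sigma_v^2$ be the noise variance of node $v$, with $\sigma_v^2=\tau^2$ for inputs. The density is proportional to
\begin{align*}
\exp\Big(-\frac12\sum_v\sigma_v^{-2}\Big(x_v-\sum_{v'\text{ parent of }v}\pm x_{v'}\Big)^2\Big).
\end{align*}
Two nodes can thus be adjacent only if one is a parent of the other or they share a child. Within the network, each node has at most two parents and two children, and hence at most six neighbors. Equation \eqref{eq:target} adds a clique on $B\cup\{o\}$, and output nodes have no other children. The maximum degree is at most $\max(6,k+2)=k+2$, and the neighborhood of $o$ is $B$.

A node $v$ in layer $i\ge1$ satisfies
\begin{align*}
\Theta_{vv}\le16^i+2\cdot16^{i-1}=18\cdot16^{i-1}.
\end{align*}
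This includes the inputs, because $\tau^{-2}=16^{L_0}\le16^L$. Output nodes and $o$ satisfy $\Theta_{vv}\le2$. There are three kinds of edges.
\begin{itemize}
\item Within a layer $i\ge1$, the entry of $\Theta$ is an integer multiple of $16^{i-1}$. If it is nonzero, the edge has strength at least $1/18$.
\item Between a parent in layer $i$ and its child, the entry is $\pm16^{i-1}$. The diagonal entry of the child is at most $2\cdot16^{i-1}$, so the strength is at least $1/6$.
\item Within $B\cup\{o\}$, the entry is $\pm1$ and the strength is at least $1/2$.
\end{itemize}

Without noise, output $j$ computes the inner product of $M_j$ with the inputs. The noise on its tail contributes $\eta_j$. Let $\eta'_j$ be the contribution of the remaining noise, which is drawn after $M$. At most $2^i$ directed paths lead from layer $L_0+i$ to $j$. By the triangle inequality in $L^2$, each coordinate of $\eta'_j$ has $L^2$ norm at most $\sum_{i\ge0}2^i4^{-L_0-i}=2\tau$.
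\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\begin{proof}
Put $\rho=n/(d\log p)\ge1$, $\Lambda=\log\log p$ and $\Phi=\phi(d\log p)$, so that $\chi=d/(\rho\Phi^2\Lambda^3)$. Let $C_1=1536K^2$. Choose powers of two $D$, $b$ and $N$, in this order, with
\begin{align*}
C_1\rho\Phi\Lambda^2\le D<2C_1\rho\Phi\Lambda^2,\qquad \frac d4<bD\le\frac d2,\qquad \frac{b\log p}{8K\Lambda}<N\le\frac{b\log p}{4K\Lambda}.
\end{align*}
Then $b\ge\chi\Phi\Lambda/(8C_1)$, which is at least $2$ if $c$ is small. Consequently
\begin{align}
\frac N\Phi\ \ge\ \frac{\chi\log p}{64KC_1}. \label{eq:security}
\end{align}

We check \eqref{eq:params}. Since $N\le d\log p\le(\log p)^2$, we have $\phi(N)\le\Phi$ and $\log q\le2K\Lambda$. The latter gives $q^{2N/b}\le p$. Since $4\le k\le d/2$ and $d\le(\log p)^{1/3}$, we have $d\ge k+2$, $k^2\le N$ and $k^3\le n$ for large $p$. Moreover,
\begin{align*}
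\frac n{D^2}\le\frac{4\rho b\log p}{D}\le\frac{32K\rho\Lambda N}{D}\le\frac{32KN}{C_1\Phi\Lambda}\le\frac N6.
\end{align*}

The same chain gives $6(n/D^2)\log q\le N/(4\Phi)$. By Theorem~\ref{thm:main}, a learner of time $T$ yields a circuit of size $(Tp)^{O(1)}$ that finds $s$ with probability at least
\begin{align*}
\tfrac12e^{-N/(4\Phi)}\ge2^{-N/\Phi}\ge2^{-N/\phi(N)}.
\end{align*}
Hypothesis $\mathrm H(\phi)$ forces $(Tp)^{O(1)}\ge2^{N/\Phi}$. By \eqref{eq:security}, $T\ge p^{c'\chi-1}$ for a constant $c'>0$. The claim follows for any sufficiently small $c\le c'/2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have reduced key recovery for circular Ring-LWE to exact reconstruction of sparse GGMs in which every edge has constant strength. Unless key recovery is much easier than is now known, a sample-optimal algorithm can improve the exponent of \dice\ only by lower-order factors. Efficient sample-optimal methods must then rely on structure beyond the parameters $p$, $d$ and $\kappa$.

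The result has three limitations. First, the hypothesis involves circular encryptions, and it is not known to follow from the worst-case hardness of lattice problems. Circularity is used only in Lemma~\ref{lem:lookup}. Second, the degree must grow with $p$, although very slowly, and must stay below $(\log p)^{1/3}$. A bound of $p^{\Omega(d)}$ for every fixed $d$ is not proved here. Third, the trade-off says nothing once $n$ exceeds $d^2\log p$. At that point the hint is longer than the key.

\appendix
\section{Proof of technical lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
Call $c-as$ the \emph{phase} of a pair $U=(a,c)\in R_q^2$. Expand $a=\sum_{j<w}2^ja_j$ and $c=\sum_{j<w}2^jc_j$, where $a_j$ and $c_j$ have coefficients in $\{0,1\}$, and define
\begin{align*}
\epsilon_i\boxdot U=\sum_{j<w}\big(c_jE_{ij}-a_jE'_{ij}\big).
\end{align*}
This pair is computable from the public key. Its phase is $\epsilon_i(c-as)$ plus an error of sup norm at most $2wN^2$.

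Let $\mu=\sum_z\psi_{(z,h_z)}$, and fix $z$. We can write $h_z=\sum_i\epsilon_ig_i$ with known $g_i\in S_q$. For all $h\in S_q$ put $U_{Nw+1}(h)=(0,\psi_{(z,h)})$, and for $i=Nw,\dots,1$ put
\begin{align*}
U_i(h)=U_{i+1}(h)+\epsilon_i\boxdot\big(U_{i+1}(h+g_i)-U_{i+1}(h)\big).
\end{align*}
The phase of $U_i(h)$ differs from that of $U_{i+1}(h+\epsilon_ig_i)$ by at most $2wN^2$. The phase of $U_1(0)$ therefore differs from $\psi_{(z,h_z)}$ by at most $2w^2N^3$. The recursion takes time $q^\nu N^{O(1)}$.

Add up these $k$ pairs together with a uniformly random subset of the public encryptions of $0$. The phase is now $\mu+e_0$, where
\begin{align*}
\|e_0\|_\infty\le2kw^2N^3+N^3\le N^4.
\end{align*}
Finally add $(0,e_1)$, with $e_1$ uniform in $\{-N^7,\dots,N^7\}^N$. The total error $e=e_0+e_1$ has sup norm at most $2N^7$. Given the subset, the law of $e$ is within distance $\|e_0\|_1/N^7\le N^{-2}$ of the law of $e_1$. After $e$ is replaced by $e_1$, the first component is independent of the error and is within distance $\Delta$ of uniform.
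\end{proof}

The next proof applies a different automorphism to each of $D$ ciphertexts, so that their unwanted terms fall into one common subspace. A similar effect is used in cross-subspace alignment for private information retrieval \cite{JSJ}. Here the multipliers must also have small integer coefficients, so that they do not amplify the noise.

\begin{proof}[Proof of Lemma~\ref{lem:delivery}]
Suppose first that $\lambda=\nu$, and identify $\Z_q^\nu$ with $S_q$.

Let $\zeta=\omega^b=Y^{2\nu/D}$, so that $\zeta^{D/2}=-1$. The exponent $1+2\nu/D$ is odd. Hence $Y\mapsto\zeta Y$ defines an automorphism $\sigma$ of $S$ that permutes the monomials up to sign. By \eqref{eq:sizes}, $D$ divides $2\nu/k$, so $\sigma(\omega)=\zeta^{2\nu/k}\omega=\omega$. It follows that $\sigma(\zeta)=\zeta$ and $\sigma^j(Y)=\zeta^jY$. Let $\sigma$ act on polynomials in $X$ through their coefficients. Because it fixes $\omega$,
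\begin{align}
(\sigma^js)(\omega^z)=\sigma^j(h_z). \label{eq:conjugate}
\end{align}
For $0\le j<D$ define
\begin{align*}
f_j=X^b-\zeta^jY=\sigma^j(X^b-Y),\qquad F_j=\sum_{i=0}^{D-1}X^{bi}(\zeta^jY)^{D-1-i}.
\end{align*}
The product $F_jf_j=X^k-Y^D$ is the same for every $j$.

Let $Q\in S_q[X]$ be the polynomial of degree less than $k$ with $Q(\omega^z)=\mu_z$ for all $z$. We claim that
\begin{align*}
Q=\sum_{j<D}F_jQ_j\qquad\text{with }\deg Q_j<b,
\end{align*}
where the $Q_j$ are linear in $Q$. Indeed, write $Q=\sum_{i<D}X^{bi}Q^{[i]}$ with $\deg Q^{[i]}<b$. The identity requires $Q^{[i]}=Y^{D-1-i}\sum_j\zeta^{j(D-1-i)}Q_j$ for all $i$. Up to the units $Y^{D-1-i}$ this is a Fourier transform of length $D$, which is invertible over $S_q$. In particular, each $Q_j$ is tabulated.

Apply Lemma~\ref{lem:lookup} to $\sigma^{-j}Q_j\in R_q$, and apply $\sigma^j$ to the pair returned. We obtain known polynomials $a_j,c_j$ of degree less than $b$ such that, in $S_q[X]$,
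\begin{align}
c_j-a_j\,\sigma^js=Q_j+\varepsilon_j+f_jr_j. \label{eq:lifted}
\end{align}
Here $\varepsilon_j\in S[X]$ has degree less than $b$ and sup norm at most $2N^7$. The polynomial $r_j$ is the quotient of $-a_j\sigma^js$ on division by the monic polynomial $f_j$. It has degree less than $b$ and is a known linear function of $s$.

Multiply \eqref{eq:lifted} by $F_j$, sum over $j$, and evaluate at $X=\omega^z$, where $X^k=1$. By \eqref{eq:conjugate},
\begin{align*}
\sum_jF_j(\omega^z)\Big(c_j(\omega^z)-a_j(\omega^z)\,\sigma^j(h_z)\Big)=\mu_z+\sum_jF_j(\omega^z)\,\varepsilon_j(\omega^z)+v(\omega^z),
\end{align*}
where $v=(1-Y^D)\sum_jr_j$. The left-hand side is a known function $A_z$ of $h_z$. The polynomial $v$ has $b\nu$ coordinates and is a known linear function $\Pi$ of $s$. We set $\Gamma_z(v)=v(\omega^z)$.

Multiplication by a signed monomial preserves the sup norm. Hence $\|\varepsilon_j(\omega^z)\|_\infty\le2bN^7$. Each $F_j(\omega^z)$ is a sum of $D$ signed monomials, so the middle term has sup norm at most $2D^2bN^7=2DkN^7\le N^8$. This proves \eqref{eq:delivery} for $\lambda=\nu$.

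For general $\lambda$, identify $\Z_q^\lambda$ with the span of the $\lambda$ distinct monomials $Y^i\omega^j$ with $0\le i<2\lambda/k$ and $0\le j<k/2$. The coordinate projection $\pi$ onto this span commutes with multiplication by $\omega$. Apply $\pi$ to the last identity. The mask becomes the polynomial obtained by applying $\pi$ to each coefficient of $v$, which has $b\lambda$ coordinates.
\end{proof}

\end{document}
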